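# Optimal Layerwise Federated Optimization over Links of Finite Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning, many clients train a large model over links of low bandwidth. The convergence theorem stated for FED-LAMB gives a rate of order $\sqrt{p/(nR)}$ for $p$ parameters, $n$ clients and $R$ rounds, when each client computes one gradient and uploads whole vectors in every round. Under the same smoothness, boundedness and variance assumptions, we determine the optimal number of rounds, up to logarithmic factors, when each client computes $T$ gradients and uploads only $b$ bits per round. The upper bound comes from a layerwise method that improves polynomially on the compressed methods known to us for heterogeneous, noisy clients. The lower bound holds for every randomized algorithm and every encoding of the messages. In particular, it shows that the $\sqrt n$ saving of MARINA is the best possible without further assumptions on the clients.

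## 1 Introduction

We consider $n$ clients that cooperate, through a server, to solve

$$\min_{\theta\in\mathbb R^p} f(\theta):=\frac1n\sum_{i=1}^n f_i(\theta). \tag{1}$$

The losses $f_i$ are nonconvex and differ across clients.

The paper *Layerwise and Dimensionwise Local Adaptive Method* [Anonymous; see also Karimi et al., 2021] proposes FED-LAMB for this problem. Its main theorem assumes smoothness per layer, stochastic gradients bounded by $M$, and bounded variance. For one gradient per client and round, it states a rate of order $\sqrt{p/(nR)}$ for the squared gradient norm. Each round costs every client $2p$ real numbers, and the authors leave the reduction of this cost aside.

We ask what rate is possible with $T$ gradients and $b$ uploaded bits per client and round. Let $L$ be the smoothness constant, $\sigma^2$ the total variance, $\Delta$ the initial gap and $\varepsilon$ the target gradient norm. Put

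$$N=\Big\lceil\frac{\Delta L}{\varepsilon^2}\Big\rceil,\qquad \chi=\frac{\sigma^2}{nT\varepsilon^2},\qquad \omega=\frac pb,\qquad k=\min\Big\{\sqrt n,\frac M\varepsilon\Big\}.$$

Up to logarithmic factors, the optimal number of rounds is

$$\mathcal R=N\Big(1+\chi+\sqrt{\omega\chi}+\frac{\omega k}{n}\Big)+\frac{\omega k^2}{n}. \tag{2}$$

The paper contains three results.

- We give a method, FED-TREE, that attains (2) for all $T$ and $b$. With $T=1$ and whole vectors, it recovers the order $\sqrt{p/(nR)}$.
- We give each layer its own refresh period and share of the link. This replaces $p$ by effective dimensions that are at most $p$.
- We prove a matching lower bound. It allows adaptive local steps, shared randomness, an unlimited downlink and arbitrary messages.

**Adaptive and layerwise methods.** FED-LAMB combines LAMB [You et al., 2019] with local AMSGrad [Chen et al., 2020]. Averaging locally normalized steps can stall on heterogeneous losses [Takezawa et al., 2025]. That paper and Pan et al. [2026] give convergent alternatives that upload whole vectors. Lee et al. [2023] use layer-dependent synchronization periods, and Safaryan et al. [2021] adapt sparsification to smoothness.

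**Compressed communication.** Unbiased compression [Alistarh et al., 2017] inflates the variance of the gradient estimate. Error feedback with momentum [Fatkhullin et al., 2023] and NEOLITHIC [Huang et al., 2022] protect the leading term, but their compression cost does not decrease with $n$.

MARINA [Gorbunov et al., 2021] and DASHA [Tyurin and Richtárik, 2023] save a factor $\sqrt n$. They need exact gradients or mean-square smoothness of the samples. Shadowheart SGD [Tyurin et al., 2024] already has the term $\sqrt{\omega\chi}$, for clients with identical losses.

**Lower bounds.** The terms $N$ and $N\chi$ go back to Carmon et al. [2020], Arjevani et al. [2023] and Patel et al. [2022]. The compression lower bounds of Huang et al. [2022] and Tyurin et al. [2024] concern zero-respecting algorithms that must use a prescribed compressor. Bounds for arbitrary encodings are known for convex problems [Tsitsiklis and Luo, 1987] and for mean estimation [Braverman et al., 2016; Barnes et al., 2020]. To our knowledge, the two middle compression terms of (2), $N\sqrt{\omega\chi}$ and $N\omega k/n$, have not previously been shown necessary for arbitrary encodings.

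## 2 Layerwise Method with Sparse Messages

**Notations.** The model has $\mathsf L$ layers of sizes $p_\ell$. We write $\theta^\ell$ and $\nabla_\ell f$ for the corresponding blocks. Norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants. We start at $\theta_0=0$ and assume $f(0)-\inf f\le\Delta$.

Section 3.1 introduces constants $L_\ell,M_\ell>0$ and $\sigma_\ell\ge0$. Set $L^2=\sum L_\ell^2$, $M^2=\sum M_\ell^2$ and $\sigma^2=\sum\sigma_\ell^2$. The effective dimensions are

$$p_L=\frac{\big(\sum(p_\ell L_\ell)^{2/3}\big)^{3/2}}{L},\quad p_{LM}=\frac{\big(\sum\sqrt{p_\ell L_\ell M_\ell}\big)^2}{LM},\quad p_\sigma=\frac{\big(\sum\sqrt{p_\ell}\,\sigma_\ell\big)^2}{\sigma^2},\quad p_M=\frac{\big(\sum\sqrt{p_\ell}\,M_\ell\big)^2}{M^2},$$

with $p_\sigma=p$ if $\sigma=0$. By Hölder's inequality, each is at most $p$.

### 2.1 Communication Model

In each round, the server first broadcasts an arbitrary message. Each client then queries its stochastic gradient oracle $T$ times, at points that may depend on everything it has seen, and uploads $b$ bits. After $R$ rounds the server outputs $\hat\theta$. All parties share random seeds and know the problem constants.

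### 2.2 Layerwise Gradient Differences on a Binary Tree

As in MARINA, clients send sparsified gradient differences. If every difference refers to the previous step, sampling noise enters the compression error at each step and accumulates. We instead let step $t$ refer to the step obtained by deleting the lowest nonzero binary digit of $t$. Only logarithmically many compression errors then enter any estimate.

This tree comes from private counting [Dwork et al., 2010], and Arora et al. [2023] applied it to gradient differences. The balance between differences and refreshes that produces $k$ is that of SPIDER [Fang et al., 2018].

Let $\mu$ be the average of the four probability vectors proportional to

$$(p_\ell L_\ell)^{2/3},\qquad \sqrt{p_\ell L_\ell M_\ell},\qquad \sqrt{p_\ell}\,\sigma_\ell,\qquad \sqrt{p_\ell}\,M_\ell .$$

If $\sigma=0$, take the third to be uniform. Define

$$k_\ell=\min\Big\{\sqrt n,\frac{M_\ell}{\varepsilon\sqrt{\mu_\ell}}\Big\},\qquad \lambda_\ell=\frac{L_\ell}{L\sqrt{\mu_\ell}},\qquad \gamma=\frac1{\sqrt p}\min_\ell\min\Big\{\frac{\varepsilon L_\ell}{L},M_\ell\Big\}.$$

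Let $J_\ell\ge0$ be the least integer with $2^{J_\ell}\ge k_\ell/\lambda_\ell$. Set

$$J=\max\{1,\max_\ell J_\ell\},\quad \beta=\lceil\log_2(4M/\gamma+5)\rceil,\quad \Gamma=J\beta,\quad B=T\Big\lceil1+\chi+\sqrt{\Gamma p_\sigma\chi/b}\,\Big\rceil .$$

Step $t$ is a *root* for layer $\ell$ if $2^{J_\ell}$ divides $t$. Otherwise its *level* $j$ is the exponent of 2 in $t$, and its *parent* is $t'=t-2^j$. The sampling probabilities are

$$\pi_t^\ell=\begin{cases}k_\ell^2/n&\text{at a root},\\ \min\{1,\;8Jx_{\ell,j}/(n\mu_\ell)\}&\text{at level }j,\end{cases}\qquad x_{\ell,j}=\frac{4^jL_\ell^2}{L^2}+\frac{\sigma_\ell^2}{B\varepsilon^2}.$$

**Algorithm 1 (FED-TREE).** For $t=0,\dots,N-1$:

1. The server broadcasts $\theta_t$.
2. Client $i$ averages $B$ stochastic gradients at $\theta_t$. It rounds each coordinate, without bias, to an adjacent multiple of $\gamma$. Call the result $y_{t,i}$.
3. For each layer it forms $d_{t,i}^\ell=y_{t,i}^\ell-y_{t',i}^\ell$, omitting the second term at a root.
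4. It uploads a random set of coordinates of $d_{t,i}$, containing each coordinate of layer $\ell$ with probability $\pi_t^\ell$. Let $\tilde d_{t,i}$ be $d_{t,i}$ with the other coordinates set to zero.
5. The server sets $g_t^\ell=g_{t'}^\ell+\frac1{n\pi_t^\ell}\sum_i\tilde d_{t,i}^\ell$, omitting the first term at a root. It updates $\theta_{t+1}=\theta_t-g_t/(2L)$.

The output $\hat\theta$ is drawn uniformly from $\theta_0,\dots,\theta_{N-1}$.

One step may occupy several rounds. In Line 4, place intervals end to end, one per coordinate, with lengths equal to the required probabilities. Select those that meet $U+\mathbb Z$, where $U$ is uniform on $[0,1)$. The variables $U$ are independent across clients and steps and known to the server. At most $1+\sum_\ell p_\ell\pi_t^\ell$ coordinates are selected, and no indices need to be sent.

## 3 On the Convergence and Optimality of FED-TREE

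### 3.1 Finite Time Upper and Lower Bounds

For all clients $i$, layers $\ell$ and points $\theta,\vartheta$, we assume the following.

**H1.** *(Layer smoothness)* $\|\nabla_\ell f_i(\theta)-\nabla_\ell f_i(\vartheta)\|\le L_\ell\|\theta-\vartheta\|$.

**H2.** *(Unbiased, bounded oracle)* A query at $\theta$ uses fresh randomness and returns $g$ with $\mathbb Eg=\nabla f_i(\theta)$ and $\|g^\ell\|\le M_\ell$.

**H3.** *(Variance)* $\mathbb E\|g^\ell-\nabla_\ell f_i(\theta)\|^2\le\sigma_\ell^2$.

By symmetry of the Hessian, H1 is equivalent to $\nabla f_i$ being $L_\ell$-Lipschitz when only layer $\ell$ moves. This is how we read the smoothness assumption of the FED-LAMB paper. Its coordinatewise variance bound $\sigma_0^2$ gives $\sigma^2\le p\sigma_0^2$. One may always treat the whole model as a single layer, and then $L,M,\sigma$ are the usual global constants.

**Theorem 1.** *Assume H1–H3 and $b\ge\beta$. Algorithm 1 satisfies $\mathbb E\|\nabla f(\hat\theta)\|^2\le8\varepsilon^2$, and it always terminates within*

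$$CN\left[1+\chi+\sqrt{\frac{\Gamma p_\sigma\chi}{b}}+\frac\Gamma b\min\Big\{\frac{p_L}{\sqrt n},\frac{p_{LM}M}{n\varepsilon}\Big\}\right]+\frac{C\Gamma}{b}\min\Big\{p,\frac{p_MM^2}{n\varepsilon^2}\Big\} \tag{3}$$

*rounds. In particular, it uses at most $C\Gamma\mathcal R$ rounds.*

With one layer and $\varepsilon\le M$, we have $\Gamma=O(\log(2n)\log(2pM/\varepsilon))$. If $b<\beta$, splitting each message over $\lceil\beta/b\rceil$ rounds costs one further logarithmic factor.

**Theorem 2.** *Let $\Lambda=\log(npTNM/\varepsilon)$. Suppose that $\sigma\le M$, $n\ge C$ and $\min\{p,N,M/\varepsilon\}\ge C\Lambda^5$. Consider any algorithm in the model of Section 2.1. If it achieves $\mathbb E\|\nabla f(\hat\theta)\|^2\le\varepsilon^2$ on every problem with gap at most $\Delta$ that satisfies H1–H3 with global constants $L,M,\sigma$, then*

$$R\ge c\,\Lambda^{-8}\,\mathcal R .$$

*This remains true if every coordinate of the noise is required to have variance at most $\sigma^2/p$.*

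### 3.2 Intermediary Lemmas

All proofs are in Appendix A. The first two lemmas control the accuracy and the cost of the tree.

**Lemma 1.** *Under H1–H3,*
$$\sum_{t<N}\mathbb E\|g_t-\nabla f(\theta_t)\|^2\le4N\varepsilon^2+\frac3{32}\sum_{t<N}\mathbb E\|g_t\|^2 .$$

**Lemma 2.** *For every layer,*
$$\sum_{t<N}\pi_t^\ell\le\frac1n\Big(k_\ell^2+17JN\lambda_\ell k_\ell+\frac{16JN\sigma_\ell^2}{\mu_\ell B\varepsilon^2}\Big).$$

For the lower bound, say that $w$ *hits* $v$ if $\langle w,v\rangle>\frac12\|w\|\|v\|$, and *misses* it otherwise. The next lemma shows that learning one hidden direction is expensive.

**Lemma 3.** *Let $V\sim\mathcal N(0,I_m)$. Given $V$, let the clients hold independent vectors $X_i\sim\mathcal N(V,s^2I_m)$, with $s\ge10$. They interactively produce a public transcript $\Pi$ of $D$ bits. Each then lists at most $q$ vectors, as a function of $(\Pi,X_i)$. If*
$$m\ge C\log(2nq)\qquad\text{and}\qquad\min\{D,nm\}\le s^2m/200,$$
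*then the probability that some listed vector hits $V$ is at most $1/2$.*

The last lemma chains exponentially many such problems while reusing the same coordinates. The function is affine in its *hints*, which lets us give a different noisy hint to each client.

**Lemma 4.** *Let $h,m\ge1$ and $Q=2^h-1$. There is a map $a:\{1,\dots,Q\}\to\{1,\dots,h\}$ with the following property. Fix unit keys $\kappa_1,\dots,\kappa_Q\in\mathbb R^m$, and say that $\theta=(w_1,\dots,w_h)\in(\mathbb R^m)^h$ misses node $j$ if $w_{a(j)}$ misses $\kappa_j$. There is a smooth function $F(\theta;u)$, affine in the hints $u=(u_1,\dots,u_Q)\in(\mathbb R^m)^Q$, such that:*

**(a)** *If all $\|u_j\|\le K$, where $K\ge2$, then $\|\nabla F\|,\|\nabla^2F\|\le CKh^2$.*

**(b)** *If all $\|u_j-\kappa_j\|\le0.01$, then $F(0)-\inf F\le Ch^32^h$. Moreover, $\|\nabla F(\theta)\|\ge1/20$ whenever $\theta$ misses node $Q$.*

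**(c)** *If $\theta$ misses nodes $j,\dots,Q$, then $\nabla F(\theta)=G_j(\theta)-A_j(\theta)u_j$. The maps $G_j,A_j$ are defined everywhere and depend only on keys and hints of index less than $j$. They satisfy $\|A_j\|\le2$.*

### 3.3 Comparison with FED-LAMB and Compressed Methods

**FED-LAMB bound.** To compare rates, we solve (3) for $\varepsilon$.

**Corollary 1.** *Treat the model as one layer. Evaluate $\beta,\Gamma$ at $\varepsilon^2=\Delta L/R$, and put $\bar\omega=\Gamma p/b$. If $b\ge\beta$ and $R\ge C\bar\omega$, then $R$ rounds suffice for*

$$\mathbb E\|\nabla f(\hat\theta)\|^2\le C\left[\sqrt{\frac{\Delta L\sigma^2}{nTR}}+\frac{\Delta L}{R}+\Big(\frac{\bar\omega\sigma^2\Delta^2L^2}{nTR^2}\Big)^{1/3}+\min\Big\{\frac{\bar\omega\Delta L}{\sqrt n\,R},\Big(\frac{\bar\omega M\Delta L}{nR}\Big)^{2/3}\Big\}\right].$$

With $\sigma^2\le p\sigma_0^2$, the leading term has order $\sqrt{p/(nTR)}$. It holds even when each client uploads a single $\beta$-bit number per round.

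The FED-LAMB corollary also displays a factor $1/\mathsf L$, with the other problem constants hidden. Our hard losses are $L$-smooth, so their layer constants are at most $L$ for every partition into layers. At fixed layer constants and fixed global $M,\sigma,\Delta$, Theorem 2 therefore limits any gain from depth to logarithmic factors. Our proofs do not use the FED-LAMB theorem.

**Communication complexity.** The table gives rounds divided by $N$. Logarithms and start-up costs are omitted.

| Method | Rounds / $N$ | Extra requirement |
|---|---|---|
| SGD with whole vectors | $(1+\omega)(1+\chi)$ | |
| SGD with unbiased compression | $1+\chi+\omega\chi+\omega M^2/(n\varepsilon^2)$ | |
| NEOLITHIC | $1+\chi+\omega$ | |
| MARINA, DASHA | $1+\omega/\sqrt n$ | exact gradients |
| Shadowheart SGD | $1+\chi+\sqrt{\omega\chi}+\omega/n$ | identical losses |
| **Theorems 1 and 2** | $1+\chi+\sqrt{\omega\chi}+\omega k/n$ | |

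For example, take $\omega=n$, $\chi=1$ and $M/\varepsilon\ge\sqrt n$. The best applicable earlier entry has order $n$, while ours has order $\sqrt n$.

**Heterogeneous data.** Take $\sigma=0$ and $M/\varepsilon\ge\sqrt n$. Theorem 2 shows that the total upload $nbR$ is at least $\sqrt n\,p\,\Delta L/\varepsilon^2+np$, up to logarithms. This matches MARINA. Neither a better encoding nor polynomially many local steps can improve on it.

**Dependence on the layers.** Suppose one layer has $p-1$ parameters and smoothness $1/p$, and a second has one parameter and smoothness $1$. Then $p_L=O(1)$, so the term $p/(b\sqrt n)$ shrinks by a factor of order $p$.

## 4 Conclusion

We determined, up to logarithms, how the round complexity of (1) depends jointly on bandwidth, local computation, noise and the number of clients. The guarantee is for a new method rather than for the FED-LAMB iterates. It assumes known constants, full participation and an uncompressed downlink. Optimality is proved in the global constants, for $n$ above a large absolute constant. We do not claim that the layerwise effective dimensions are optimal.

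## A Theoretical Analysis

### A.1 Proofs of the Intermediary Lemmas

#### Proof of Lemma 1

Given the past, $y_{t,i}^\ell$ is unbiased for $\nabla_\ell f_i(\theta_t)$. Its variance is at most
$$v_\ell=\sigma_\ell^2/B+p_\ell\gamma^2/4.$$
The choices of $\gamma$ and $B$ give

$$v_\ell\le\varepsilon^2x_{\ell,j},\qquad \mathbb E\|y_{t,i}^\ell\|^2\le2M_\ell^2,\qquad \frac1n\sum_\ell v_\ell\le\frac54\varepsilon^2. \tag{4}$$

Let $e_s^\ell=\frac1n\sum_i(\tilde d_{s,i}^\ell/\pi_s^\ell-d_{s,i}^\ell)$. It has mean zero given everything that precedes the coordinate selection at step $s$. Independence across clients gives

$$\mathbb E\|e_s^\ell\|^2=\frac{1/\pi_s^\ell-1}{n^2}\sum_i\mathbb E\|d_{s,i}^\ell\|^2. \tag{5}$$

The *chain* of $t$ consists of $t$ and its successive parents, down to a root. The differences telescope along this chain, so

$$g_t^\ell-\nabla_\ell f(\theta_t)=\Big(\frac1n\sum_iy_{t,i}^\ell-\nabla_\ell f(\theta_t)\Big)+\sum_{s\in\text{chain of }t}e_s^\ell .$$

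These terms are martingale differences at distinct times, so their second moments add. We sum each kind over $t$ and $\ell$.

*Sampling.* By (4), the first terms contribute at most $\frac54N\varepsilon^2$.

*Roots.* Each chain has one root. There, either $\pi_s^\ell=1$ or $\pi_s^\ell=M_\ell^2/(n\mu_\ell\varepsilon^2)$. By (4) and (5), $\mathbb E\|e_s^\ell\|^2\le2\mu_\ell\varepsilon^2$. The roots therefore contribute at most $2N\varepsilon^2$.

*Level $j$.* For a step $s$ of level $j$, H1 and Cauchy–Schwarz give

$$\mathbb E\|d_{s,i}^\ell\|^2\le3L_\ell^2\,\mathbb E\|\theta_s-\theta_{s-2^j}\|^2+6v_\ell\le\frac{3\cdot2^jL_\ell^2}{4L^2}\sum_{t=s-2^j}^{s-1}\mathbb E\|g_t\|^2+6v_\ell .$$

Step $s$ lies in the chain of $t$ exactly when $s\le t<s+2^j$. Each chain has at most one step of level $j$, and the intervals $[s-2^j,s)$ for such steps are disjoint. Also $(1/\pi_s^\ell-1)/n\le\mu_\ell/(8Jx_{\ell,j})$. Hence level $j$ of layer $\ell$ contributes at most

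$$\frac{\mu_\ell}{8J}\Big(\frac34\sum_{t<N}\mathbb E\|g_t\|^2+6N\varepsilon^2\Big).$$

Sum over at most $J$ levels and over the layers. Since $\frac54+2+\frac34=4$, the claim follows. ∎

#### Proof of Lemma 2

There are at most $1+N\lambda_\ell/k_\ell$ roots. They contribute at most $(k_\ell^2+N\lambda_\ell k_\ell)/n$.

There are at most $N2^{-j}$ steps of level $j$. Each contributes at most
$$\frac{8J}n\Big(4^j\lambda_\ell^2+\frac{\sigma_\ell^2}{\mu_\ell B\varepsilon^2}\Big).$$
Now use $\sum_{j<J_\ell}2^j\le2k_\ell/\lambda_\ell$ and $\sum_j2^{-j}\le2$. ∎

#### Proof of Lemma 3

The first step follows the Fisher information argument of Barnes et al. [2020], with a log-Sobolev step as in Aras et al. [2019].

*Step 1: information in the transcript.* The inputs that produce a transcript $z$ form a product set $\prod_i\mathcal A_i(z)$. Discard transcripts of probability zero, and put
$$P_i(v,z)=\Pr\big(\mathcal N(v,s^2I)\in\mathcal A_i(z)\big),\qquad P(v,z)=\prod_iP_i(v,z).$$

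For all $v_1,\dots,v_n$ we have $\sum_z\prod_iP_i(v_i,z)=1$. Differentiating in $v_i$ and $v_{i'}$, for $i\ne i'$, gives
$$\mathbb E\big[\langle\nabla\log P_i,\nabla\log P_{i'}\rangle\mid V=v\big]=0 .$$

For a standard Gaussian $Z$ and an event $\mathcal A$, Jensen's inequality gives $e^{\langle x,\mathbb E[Z|\mathcal A]\rangle}\le e^{\|x\|^2/2}/\Pr(\mathcal A)$ for all $x$. Hence $\|\mathbb E[Z|\mathcal A]\|^2\le2\log(1/\Pr(\mathcal A))$. Since $\nabla\log P_i=s^{-2}\,\mathbb E[X_i-v\mid V=v,\,X_i\in\mathcal A_i(z)]$, we obtain

$$\sum_z\frac{\|\nabla P(v,z)\|^2}{P(v,z)}\le\frac2{s^2}\sum_zP(v,z)\log\frac1{P(v,z)}\le\frac{2D}{s^2}.$$

The Gaussian log-Sobolev inequality [Gross, 1975] states that, for smooth positive $g$ under the standard Gaussian law,
$$\mathbb E[g\log g]-\mathbb Eg\,\log\mathbb Eg\le\tfrac12\,\mathbb E\big[\|\nabla g\|^2/g\big].$$
Apply it to $P(\cdot,z)$ and sum over $z$. This gives $I(V;\Pi)\le D/s^2$. Also
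$$I(V;\Pi)\le I(V;X_1,\dots,X_n)=\tfrac m2\log(1+n/s^2)\le nm/s^2.$$
Therefore $I(V;\Pi)\le m/200$.

*Step 2: directions that are easy to guess.* Let $H_i(v,z)$ be the probability that the list of client $i$ hits $v$, when its input is drawn from $\mathcal N(0,s^2I)$ conditioned on $\mathcal A_i(z)$. By the spherical cap bound, a fixed vector hits $V$ with probability at most $e^{-m/8}$. So $\mathbb EH_i(V,z)\le qe^{-m/8}$ for each fixed $z$. By Markov's inequality, the set
$$\mathcal B(z)=\{v:\max_iH_i(v,z)>e^{-m/16}\}$$
has Gaussian measure at most $nqe^{-m/16}\le e^{-m/20}$. Data processing for the event $\{V\in\mathcal B(\Pi)\}$ now gives

$$\Pr(V\in\mathcal B(\Pi))\le\frac{I(V;\Pi)+\log2}{m/20}\le\frac1{10}+\frac{14}m .$$

*Step 3: the private input.* Fix $v$ with $\|v\|^2\le2m$. Let $\mathcal H_i$ be the event that client $i$ hits $v$ while $v\notin\mathcal B(\Pi)$. Change the law of $X_i$ alone to $\mathcal N(0,s^2I)$. By the product structure, $\mathcal H_i$ then has probability at most $e^{-m/16}$.

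The likelihood ratio of the true law to the changed law has second moment $e^{\|v\|^2/s^2}$. By Cauchy–Schwarz,
$$\Pr(\mathcal H_i\mid V=v)\le e^{m/100-m/32}\le e^{-m/50}.$$

The probability of any hit is thus at most $\frac1{10}+\frac{14}m+ne^{-m/50}+\Pr(\|V\|^2>2m)\le\frac12$. ∎

#### Proof of Lemma 4

The recursion reuses coordinates in the spirit of the pebbling constructions for local search [Hubáček and Yogev, 2017]. Recent query lower bounds in fixed dimension (arXiv:2612.39689, arXiv:2612.42959) also fit a long chain into few coordinates. Here we additionally need the affine dependence on hints and property (c).

*Construction.* Fix a smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$ and $\psi'\le2$. Put

$$\rho=10^4,\quad W=10^7h^2,\quad D_a=2^aW,\quad E_a=5aD_a,$$
$$[w]=\sqrt{1+\|w\|^2},\qquad P(w)=\frac{w}{\sqrt{1+\|w\|^2/\rho^2}},$$
$$\varphi_a(s)=\psi\Big(\frac{s-1}{D_a-1}\Big),\qquad S_a(s)=\int_0^s\psi(t)\,\psi(D_a+1-t)\,dt .$$

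We have $\|P\|\le\rho$, and the first two derivatives of $P$ are bounded by absolute constants. Its Jacobian $P'(w)$ is symmetric, has $w$ as an eigenvector, and has eigenvalues in $[(1+\|w\|^2/\rho^2)^{-3/2},1]$.

Take a complete binary tree with $Q$ nodes, numbered in the order left subtree, node, right subtree. Let $a(j)$ be the height of node $j$, with leaves at height 1. An empty subtree has $U=0$ and $\tau=1$.

Consider a node of height $a$ with key $\kappa$ and hint $u$. Let $(U_0,\tau_0)$ and $(U_1,\tau_1)$ belong to its left and right subtrees. Write $x=(w_1,\dots,w_{a-1})$, $w=w_a$ and $s=2\langle\kappa,w\rangle-[w]$. Define

$$\begin{aligned}U(x,w)&=(1-\varphi_a(s))\,U_0(x)+\varphi_a(s)\,(U_1(x)-E_{a-1})-4S_a(s)-\tau_0(x)\langle u,P(w)\rangle-2\rho,\\ \tau(x,w)&=\tau_1(x)\,\psi(s/W).\end{aligned} \tag{6}$$

The node's function is $F=U+\sum_{a'\le a}[w_{a'}]$. The function in the lemma is that of the root, and it is affine in the hints.

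Note that $\|\nabla s\|\le3$ and $\|\nabla^2s\|\le1$. Each $\tau$ is a product of at most $h$ factors in $[0,1]$, whose gradients have norm at most $6/W$. Thus $\|\nabla\tau\|\le6h/W$ and $\|\nabla^2\tau\|\le C$.

*Part (a).* Since $E_a=2E_{a-1}+5D_a$ and $0\le S_a\le D_a+1$, induction gives $|U|\le KE_a$. The first two derivatives of $w\mapsto\varphi_a(s)$ are $O(1/D_a)$. Let $b_a$ and $b'_a$ be the suprema of $\|\nabla U\|$ and $\|\nabla^2U\|$ at height $a$. Differentiating (6) gives
$$b_a\le b_{a-1}+CKh,\qquad b'_a\le b'_{a-1}+Cb_{a-1}/D_a+CKh .$$
Both are therefore $O(Kh^2)$. The terms $[w_a]$ add at most $\sqrt h$ to the gradient norm and $1$ to the Hessian norm.

*Part (b).* Now all $\|u\|\le2$. Induction in (6), using $4(D_a+1)+4\rho\le5D_a$, gives $-E_a\le U\le0$. Hence $F(0)-\inf F\le E_h=O(h^32^h)$.

We prove by induction on the height that

$$\tau<1\quad\Longrightarrow\quad\|\nabla F\|\ge0.1-0.02\,a/h. \tag{7}$$

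At height 0 there is nothing to prove. At height $a$,

$$\nabla_wF=\frac w{[w]}-\zeta\Big(2\kappa-\frac w{[w]}\Big)-\tau_0P'(w)u,\qquad \zeta=4S_a'(s)+\varphi_a'(s)(U_0-U_1+E_{a-1})\ge0 .$$

Replacing $u$ by $\kappa$ changes this vector by at most $0.01$. Also $\|\langle u,P(w)\rangle\nabla\tau_0\|\le12\rho h/W\le0.02/h$. There are five cases.

1. Suppose $1\le s\le D_a$. Then $\zeta\ge4$, so $\langle\nabla_wF,\kappa\rangle\le1-4+0.01$.
2. Suppose $s>D_a$. Then $\varphi_a=1$ and $\tau_1=\tau<1$. We have $\nabla_xF=\nabla F_1-\langle u,P(w)\rangle\nabla\tau_0$, and the induction hypothesis gives (7).
3. Suppose $s<1$ and $\tau_0<1$. Then $\varphi_a=0$, and the same argument applies to $F_0$.
4. Suppose $s<1$, $\tau_0=1$ and $\|w\|\le100$. We have $\langle\kappa,w\rangle\le\min\{\|w\|,(1+[w])/2\}\le0.8[w]$. Thus $\langle\nabla_wF,\kappa\rangle\le0.8-0.99+0.01=-0.18$.
5. Suppose $s<1$, $\tau_0=1$ and $\|w\|>100$. Then $\zeta\le4$, $\|w\|/[w]\ge0.99$ and $\langle\kappa,w\rangle\le0.51\|w\|$. Thus $\langle\nabla_wF,w/\|w\|\rangle\ge0.99-4(0.03)-0.51-0.01=0.35$.

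This proves (7). If $\theta$ misses a node, that node has $s<0$. The root's $\tau$ contains the factor belonging to node $Q$, so it vanishes when $\theta$ misses $Q$. Part (b) follows.

*Part (c).* Suppose $\theta$ misses nodes $j,\dots,Q$. They all have $s<0$ near $\theta$. We follow the path from $j$ to the root and show that, near $\theta$, each node on it satisfies

$$\tau=0,\qquad U=\tilde U-\alpha\,\langle u_j,P(w_{a(j)})\rangle .$$

Here $\tilde U$ and $\alpha$ are globally defined functions that involve only indices less than $j$.

- At $j$ itself, (6) gives $\tau=0$, $\tilde U=U_0-2\rho$ and $\alpha=\tau_0$.
- Suppose $j$ lies in the left subtree of the current node. That node has index greater than $j$, so $s<0$. Also $\tau_0=0$ by induction. Hence $U=U_0-2\rho$ and $\tau=0$.
- Suppose $j$ lies in the right subtree. The current node and its left subtree precede $j$. Substitution in (6) preserves the stated form and multiplies $\alpha$ by $\varphi_a(s)$. Also $\tau=0$ because $\tau_1=0$.

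At the root, $\alpha$ is a product of at most $h$ factors in $[0,1]$, whose gradients have norm at most $6/W$. Let $G_j=\nabla(\tilde U+\sum_a[w_a])$, and let $A_j$ be the transposed Jacobian of $\alpha P(w_{a(j)})$. Then $\|A_j\|\le1+6h\rho/W\le2$. ∎

### A.2 Proof of Theorem 1

By H1, $f$ is $L$-smooth. With step size $1/(2L)$,

$$f(\theta_{t+1})\le f(\theta_t)-\frac1{4L}\Big(\|\nabla f(\theta_t)\|^2+\frac12\|g_t\|^2-\|g_t-\nabla f(\theta_t)\|^2\Big).$$

Sum over $t$ and apply Lemma 1. Since $3/32<1/2$,

$$\frac1N\sum_{t<N}\mathbb E\|\nabla f(\theta_t)\|^2\le\frac{4L\Delta}N+4\varepsilon^2\le8\varepsilon^2 .$$

Every uploaded number is a multiple of $\gamma$ of absolute value at most $2M+2\gamma$, so it fits in $\beta$ bits. Step $t$ needs $B/T$ rounds for sampling and at most $2+\frac\beta b\sum_\ell p_\ell\pi_t^\ell$ rounds for uploading.

The vector $\mu$ dominates one quarter of each of its four constituents. Consequently,

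$$\sum_\ell p_\ell\lambda_\ell k_\ell\le\min\Big\{2\sqrt n\,p_L,\frac{4p_{LM}M}\varepsilon\Big\},\quad \sum_\ell\frac{p_\ell\sigma_\ell^2}{\mu_\ell}\le4p_\sigma\sigma^2,\quad \sum_\ell p_\ell k_\ell^2\le\min\Big\{np,\frac{4p_MM^2}{\varepsilon^2}\Big\}.$$

Insert these bounds into Lemma 2. By the choice of $B$, the variance term costs at most
$$64N\,\frac{\Gamma p_\sigma\chi}{b}\,\frac TB\le64N\sqrt{\Gamma p_\sigma\chi/b}$$
rounds. The other terms give the rest of (3). ∎

### A.3 Proof of Corollary 1

Let $\varepsilon^2$ be a large constant times the bracket in the corollary. If $\varepsilon^2\ge\Delta L$, output $\theta_0$, for which $\|\nabla f(\theta_0)\|^2\le2\Delta L$.

Otherwise $N\le2\Delta L/\varepsilon^2$. The quantities $\beta$ and $\Gamma$ are nonincreasing in $\varepsilon$. So each term of (3) that contains $N$ is at most $R/5$. The last term is at most $R/5$ because $R\ge C\bar\omega$. Theorem 1 now gives the claim. ∎

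### A.4 Proof of Theorem 2

We draw the problem at random. All probability bounds below hold for each fixed value of the algorithm's seeds. The constant $C$ in the hypotheses is chosen last.

**Step 1: the problem.** Choose small absolute constants $c_1$ and then $c_2$. Fix $k_0$ with

$$10\le k_0\le k_{\max}:=c_2\min\Big\{\sqrt n,\ \frac M{\varepsilon\Lambda^2},\ \frac N{\Lambda^5}\Big\}.$$

The hypotheses make this range nonempty. Let $h$ be the largest integer with $2^h\le c_1N/(k_0\Lambda^5)$. Then $6\le h\le2\Lambda$. Set

$$Q=2^h-1,\qquad m=\lfloor p/h\rfloor\ge\frac p{2h},\qquad \nu=\frac{\sigma}{480\,\varepsilon\sqrt h}.$$

Draw independent standard Gaussian vectors $V_j,Z_{j,i}\in\mathbb R^m$. The keys, and the hints of client $i$, are

$$\kappa_j=\frac{V_j}{\|V_j\|},\qquad u_{j,i}=\frac{V_j+k_0Z_{j,i}}{\sqrt m}.$$

Define
$$f_i(\theta)=40\varepsilon\eta\,F(\theta/\eta;u_{\cdot,i}),\qquad \eta=C_1\varepsilon k_0h^2/L,$$
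where $C_1$ is a large absolute constant. The function ignores the $p-hm$ unused coordinates. Since $F$ is affine in its hints, $f$ has the same form with the averaged hints $\bar u_j$.

Let $\mathcal E$ be the event that all $\|u_{j,i}\|\le3k_0$ and all $\|\bar u_j-\kappa_j\|\le0.01$. We have $k_0\le\sqrt n/400$ and $m\ge C\Lambda$. Gaussian norm concentration and a union bound therefore give $\Pr(\mathcal E)\ge0.99$. On $\mathcal E$, Lemma 4 shows that:

- each $f_i$ is $L$-smooth;
- $\|\nabla f_i\|\le C\varepsilon k_0h^2\le M/2$;
- $f(0)-\inf f\le C\varepsilon^2k_0h^52^h/L\le\Delta$;
- $\|\nabla f(\theta)\|\ge2\varepsilon$ whenever $\theta/\eta$ misses node $Q$.

The oracle adds noise $40\varepsilon\xi$, where $\xi\sim\mathcal N(0,4\nu^2I_p/m)$ is replaced by zero if its norm exceeds $4\nu\sqrt{p/m}$. This noise is centred and isotropic, and its norm is at most $\sigma/2\le M/2$. Hence H2, H3 and the coordinatewise variance bound hold. Each replacement has probability at most $e^{-p/2}$.

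From now on we work in the units of $F$.

**Step 2: a simulated run.** Let client 1 query $\hat\theta$ in round $R+1$. All other queries from that round on are at zero.

Maintain a counter $j$, initially 1. Before answering a query $\theta$, increase $j$ for as long as $\theta$ hits node $j$. Stop if $j>Q$. Otherwise answer client $i$ with

$$G_j(\theta)-A_j(\theta)u_{j,i}+\xi, \tag{8}$$

where $G_j$ uses that client's earlier hints and $\xi$ is the untruncated Gaussian.

Until the counter reaches $j'$, this run is independent of $V_{j'}$ and $Z_{j',\cdot}$. So the probability that a query in the first $R+1$ rounds hits a node beyond the updated counter is at most $QnT(R+1)e^{-m/8}$. If this does not happen and no noise is truncated, Lemma 4(c) shows that the real and simulated runs agree until the simulation stops.

**Step 3: each node delays the algorithm.** Call an integer $r\ge0$ *admissible* if

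$$\min\{rnb,\,nm\}\le\frac m{200}\Big(k_0^2+\frac{\nu^2}{(r+1)T}\Big).$$

Each of the following choices is admissible whenever it gives $r\ge0$:

$$r=\Big\lfloor\frac{k_0^2m}{200nb}\Big\rfloor,\qquad r+1=\Big\lfloor\sqrt{\frac{m\nu^2}{200nbT}}\Big\rfloor,\qquad r+1=\Big\lfloor\frac{\nu^2}{200nT}\Big\rfloor .$$

Take the largest of them. Then $\log(r+1)\le C\Lambda$ and

$$r+1\ge\frac c\Lambda\Big(1+\frac{\omega k_0^2}n+\sqrt{\omega\chi}+\chi\Big). \tag{9}$$

Suppose the counter reaches $j$ in round $t_j$. Condition on the entire history up to that moment, including all earlier keys and hints. Consider rounds $t_j,\dots,t_j+r$ with the counter frozen at $j$. This frozen run agrees with the simulated run until node $j$ is first hit. In it, each client makes at most $q=(r+1)T$ queries, including any pending query. At most $rnb$ new bits are uploaded before the last of them.

Client $i$ can generate its answers (8), with the correct law, from the samples
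$$Y_{i,t}=V_j+k_0Z_{j,i}+\nu\xi_{i,t},\qquad t=1,\dots,q.$$
It uses
$$G_j-\frac{A_jY_{i,t}}{\sqrt m}+\frac\nu{\sqrt m}\big(4I-A_jA_j^\top\big)^{1/2}\xi'_{i,t},$$
where $\xi_{i,t}$ and $\xi'_{i,t}$ are independent standard Gaussians.

Given $V_j$, the sample means $X_i$ are independent with law $\mathcal N(V_j,s^2I)$, where $s^2=k_0^2+\nu^2/q\ge100$. The residuals $Y_{i,t}-X_i$ and the vectors $\xi'_{i,t}$ are independent of $(V_j,X_1,\dots,X_n)$, so we may condition on them too.

The frozen run is now a protocol as in Lemma 3, with the queries as lists. Admissibility is exactly the second hypothesis of that lemma, and the first follows from $m\ge C\Lambda$. Hence

$$\Pr\big(t_{j+1}\ge t_j+r+1\mid\text{history}\big)\ge\tfrac12. \tag{10}$$

**Step 4: summing the delays.** Suppose $R\le(r+1)Q/4$. For the counter to exceed $Q$ by round $R+1$, at most $Q/4$ of the delays in (10) can occur. By comparison with a binomial variable, this has probability at most $e^{-Q/8}<0.01$.

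Since $\log(QnT(R+1))\le C\Lambda$, the two exceptional events of Step 2 also have probability below $0.01$ each. With probability at least $0.96$, the event $\mathcal E$ therefore holds and the real output misses node $Q$. In that case $\|\nabla f(\hat\theta)\|\ge2\varepsilon$.

Averaging over the seeds, some problem in $\mathcal E$ has $\mathbb E\|\nabla f(\hat\theta)\|^2>\varepsilon^2$. By (9), every successful algorithm thus satisfies

$$R\ge\frac{cN}{k_0\Lambda^6}\Big(1+\frac{\omega k_0^2}n+\sqrt{\omega\chi}+\chi\Big). \tag{11}$$

**Step 5: the start-up term.** Use one key in dimension $m=p$, exact gradients, and hints as above with $k_0=ck\ge10$. Replace $F$ by
$$F(w;u)=2[w]-\langle u,w\rangle,$$
and take $\eta=80\varepsilon/L$. On $\mathcal E$, the losses are $L$-smooth, their gradients are bounded by $40\varepsilon(2+3k_0)\le M$, and the gap is at most $80\varepsilon\eta\le\Delta$.

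If $w$ misses $\kappa$, then $\|2w/[w]-\kappa\|\ge\sqrt3/2$. The corresponding gradient of $f$ then has norm at least $34\varepsilon$.

Give each client its hint outright. If $Rnb\le k_0^2p/200$, Lemma 3 shows that the output misses $\kappa$ with probability at least $1/2$, so the algorithm fails. Hence

$$R\ge c\,\omega k^2/n. \tag{12}$$

**Step 6: combining the bounds.** Taking $k_0=10$ in (11) gives
$$R\ge c\Lambda^{-6}N\big(1+\chi+\sqrt{\omega\chi}\big).$$

If one of the first two entries attains the minimum in $k_{\max}$, then $k_{\max}\ge ck/\Lambda^2$. Taking $k_0=k_{\max}$ in (11) gives
$$R\ge c\Lambda^{-8}N\omega k/n.$$
Otherwise $N\le\Lambda^5k$, and the same bound follows from (12).

Together with (12), these inequalities cover every term of (2). ∎
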